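# Recovering Ratings in Recommendation Systems with Data Missing Heterogeneously and Nonignorably

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether a user records a rating depends on the rating itself. Methods for heterogeneous missing data then estimate the distribution of the recorded ratings, which differs from that of all ratings. We determine when this bias can be removed using the recorded ratings alone. The rating probabilities follow a $d$-dimensional latent position model. Each observation probability is an arbitrary entry-specific rate, multiplied by unknown smooth functions of the realized rating, the item and $s$-dimensional latent user types. The types may depend on the users' tastes in any way. We prove that uniformly consistent estimation is possible if and only if $s<d$. When the rating-dependent factors are matrices of rank $q$, the condition is $q\le d$. In that case a polynomial-time estimator attains the optimal rate for data missing completely at random, on all but an arbitrarily small fraction of the entries. No covariates, instruments or randomized ratings are needed.

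**Key words and phrases:** Bipartite Graph, Identifiability, Matrix Completion, Nonignorable Missing Values.

## 1. Introduction

The data of a recommendation system form an $n\times m$ matrix $S$, with one row per user and one column per item. Only a small part is recorded, and we write $R_{ij}=1$ for the recorded entries. Users choose what to rate, and they are more inclined to report some ratings than others (Marlin and Zemel, 2009). The task is to learn the distribution of every $S_{ij}$ from this selected sample.

One line of work lets the observation probability vary over entries (Ma and Chen, 2019; Mao et al., 2021; Bhattacharya and Chatterjee, 2022; Chen et al., 2026). Lu and Chen (2024) give each entry its own probability $O_{ij}$ and cancel it by taking ratios of denoised zero-imputed matrices. They point out that relational data can support missing mechanisms that could not be handled with i.i.d. samples. In these papers the observation probability may depend on the mean rating, but $R_{ij}$ and $S_{ij}$ are independent given the parameters. If a realized "like" is recorded five times as often as a realized "dislike", the zero-imputation ratio converges to odds that are five times too large.

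A second line of work allows such nonignorable dependence. Marlin and Zemel (2009) and Hernández-Lobato et al. (2014) fit joint models of ratings and selection, without identification theory. Identification usually comes from an observed instrument (Wang et al., 2014; Jin et al., 2022), from columns that are free of selection (Sportisse et al., 2020), or from excluding self-censoring (Xie et al., 2026). The closest guarantees are those of Li et al. (2024) and A et al. (2025). The latter treat $\mathbb P(R_{ij}=1\mid S_{ij}=k)=O_{ij}\pi_k$, with one function $\pi$ for the whole matrix. They recover a low-rank natural parameter up to an additive constant, which leaves the rating distribution undetermined.

In this paper we recover the rating distribution itself under

$$\mathbb P(R_{ij}=1\mid S_{ij}=k)=O_{ij}\,\Pi^k_{ij}. \tag{1.1}$$

Here $O$ is unstructured, and the selection factor $\Pi^k_{ij}$ varies with the rating, the user and the item. There are three main findings. First, for nonparametric smooth selection, recovery is possible exactly when each stage of selection depends on fewer user dimensions than taste does. Second, for low-rank selection below the corresponding threshold, a typical entry is estimated with squared error of order $1/(m\delta)$, where $\delta$ is the sampling level. This order is optimal even for data missing completely at random (MCAR). Third, for fixed dimensions this rate is attainable in polynomial time.

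Section 2 gives the model, the estimator and its guarantees. Section 3 states the stability theorem behind them, and Section 4 treats computation. All proofs are in the Appendix.

## 2. Zero-imputation approach under nonignorable missingness

Fix integers $K\ge2$, $d\ge2$, $L\ge1$ and constants $\kappa\in(0,1)$, $M\ge1$. Ratings take values in $\{1,\dots,K\}$. For $x,y\in\mathbb R^d$ write $u=(1,x^T)^T$ and $v=(1,y^T)^T$, and let $e_0=(1,0,\dots,0)^T$.

**Definition 1.** A *rating model* consists of positions $x_i,y_j\in[-1,1]^d$ and matrices $B_1,\dots,B_K\in\mathbb R^{(d+1)\times(d+1)}$ with $\sum_kB_k=e_0e_0^T$. The absolute entries of each $B_k$ sum to at most $M$, and

$$P^k_{ij}:=\mathbb P(S_{ij}=k)=p_k(x_i,y_j)\ge\kappa,\qquad p_k(x,y)=u^TB_kv .$$

This is the mixed membership model of Godoy-Lorite et al. (2016) in affine coordinates, without its sign constraints. For the true model, the $B_k$ are fixed and the positions $x_i\sim F_1$, $y_j\sim F_2$ are independent. We assume that $F_1$ and $F_2$ have bounded densities, that $p_k\ge2\kappa$ on the product of their supports, and that two conditions hold.

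**Condition 1.** Every $B_k$ is invertible.

**Condition 2.** If $c_1,\dots,c_K\in\mathbb R$ are not all equal, then $\sum_kc_kp_k$ is neither a product nor a sum of an affine function of $x$ and an affine function of $y$.

For binary ratings Condition 2 follows from Condition 1. In general it holds for almost every choice of the $B_k$ when $K-1\le(d-1)^2$, because the $d\times d$ matrices of rank at most one have codimension $(d-1)^2$. Five-star ratings are thus covered for $d\ge3$.

**Definition 2.** The class $\mathcal S(s)$ of *smooth selections* consists of the arrays

$$\Pi^k_{ij}=\prod_{r=1}^Lg^{kr}_j(a^{kr}_i),\qquad a_i^{kr}\in[-1,1]^s,\qquad g^{kr}_j(a^{kr}_i)\in[\kappa,1].$$

Each $g_j^{kr}$ is a function on $[-1,1]^s$ whose derivatives of orders $0,\dots,\beta-1$ are bounded by $M$ and are $M$-Lipschitz. The class $\mathcal R(q)$ of *low-rank selections* consists of the arrays for which every $\Pi^k$ has rank at most $q$ and entries in $[\kappa,1]$.

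A *mechanism* is any measurable rule, possibly randomized, that sees all the positions and then chooses $\Pi$ in the given class and $O\in[\kappa\delta,\delta]^{n\times m}$. Given the positions and $(O,\Pi)$, the pairs $(S_{ij},R_{ij})$ are independent and satisfy (1.1). Limits are taken in the sparse regime of Lu and Chen (2024):

$$m\le n,\qquad (\log n)/n\le\delta\le1,\qquad m\delta\to\infty .$$

**Discussion of the missing assumption.** Dependence that is common to all rating levels, including dependence on $\mathbb E(S_{ij})$, is absorbed by $O$. The class $\mathcal R(1)$ already contains the mechanism $O_{ij}\pi_k$, with separate user and item effects for each level. The class $\mathcal S(s)$ contains logistic and probit factor models, and it allows a different unknown link for each item and level. Its $L$ factors can represent stages such as exposure, purchase and review. The types $a_i^{kr}$ are unobserved and have no assumed distribution. Together they may determine $x_i$, so no coordinate of taste needs to be excluded from the mechanism.

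Define the zero-imputed matrices $A^k_{ij}=R_{ij}1\{S_{ij}=k\}$. For $\theta=(P,\Pi)$ put $W^k=P^k\circ\Pi^k$ and $W^+=\sum_kW^k$, where $\circ$ is the entrywise product. Given the parameters,

$$Q^k_{ij}:=\frac{\mathbb E(A^k_{ij})}{\mathbb E(R_{ij})}=\frac{W^k_{ij}}{W^+_{ij}} .$$

The ratio removes $O$ but not $\Pi$. We therefore fit both factors to it.

> **Algorithm 1** Zero-imputation with selection correction
>
> **Input:** The observed ratings; the dimension $d$; a class $\mathcal S(s)$ or $\mathcal R(q)$.
>
> 1. Form $A^1,\dots,A^K$.
> 2. Over all rating models and all selections in the class, find $\hat\theta=(\hat P,\hat\Pi)$ minimizing $\max_k\|A^k-R\circ Q^k(\theta)\|_{op}$.
>
> **Output:** $\hat P$ and the predictions $\hat S=\sum_kk\hat P^k$.

Write $\|Z\|^2=(nm)^{-1}\sum_{k,i,j}(Z^k_{ij})^2$, and let $|Z_{ij}|$ be the Euclidean norm over $k$. Suprema below are over all mechanisms for the stated class, and infima are over all estimators.

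**Theorem 1.** *(Threshold for recovery)*

*(a) Let $s<d$. There is a finite $\beta_0=\beta_0(d,s,K,L)$ such that, for $\mathcal S(s)$ with $\beta\ge\beta_0$, Algorithm 1 satisfies*
$$\sup\mathbb E\|\hat P-P\|^2\to0 .$$
*The same holds for $\mathcal R(q)$ with $q\le d$.*

*(b) For $\mathcal S(s)$ with $s\ge d$ and any $\beta$, and for $\mathcal R(q)$ with $q>d$, there is $c>0$ such that $\inf\sup\mathbb E\|\hat P-P\|^2\ge c$ for all $n,m,\delta$.*

**Theorem 2.** *(Rate) Consider $\mathcal R(q)$ with $q\le d$. For every $\eta>0$ there is a constant $C_\eta$ such that, with probability tending to one uniformly over mechanisms, Algorithm 1 satisfies*

$$|\hat P_{ij}-P_{ij}|^2\le\frac{C_\eta}{m\delta}\quad\text{for all but at most }\eta nm\text{ entries}.$$

Neither the order nor the exceptional set can be removed in general. Let $(I,J)$ denote a uniformly random entry.

**Theorem 3.** *(Optimality) There is $c>0$ such that the following hold when $m\delta$ is large.*

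*(a) If $O\equiv\delta$ and $\Pi\equiv1$, every estimator has $\mathbb P\{|\hat P_{IJ}-P_{IJ}|^2\ge c/(m\delta)\}\ge1/4$.*

*(b) For $\mathcal R(d)$, we have $\inf\sup\mathbb E\|\hat P-P\|^2\ge c(m\delta)^{-1/2}$.*

**Remark 1.** One may take $\beta_0=N\Lambda+1$, where $N=2d+2KLs$ and $\Lambda$ is the least positive integer with

$$\binom{\Lambda+d}{d}>4L\binom{N\Lambda+s}{s}. \tag{2.1}$$

Such a $\Lambda$ exists because $s<d$. The number of stages affects the required smoothness but not the threshold.

**Remark 2.** The order $1/(m\delta)$ is the one in Corollary 1 of Lu and Chen (2024), where missingness is ignorable and the zero-imputed matrices have means of finite rank. Here $O$ may have full rank. The constant $C_\eta$ depends on the true $B_k$, $F_1$, $F_2$ and the fixed constants, and is not explicit. For $\mathcal S(s)$ we prove consistency but no rate.

**Remark 3.** As in Lu and Chen (2024), the low-rank structure is on the probability scale. This matters. If the log-odds were low rank instead, as in the binary case of Li et al. (2024) and A et al. (2025), constant selection would be confounded with the intercept. Their rating models and ours are not nested.

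**Corollary 1.** *The conclusions of Theorems 1(a) and 2 also hold for $\hat S_{ij}$ as an estimator of $\mathbb E(S_{ij})$, and for $\hat\Pi^k_{ij}/\hat\Pi^l_{ij}$ as an estimator of the relative propensity $\Pi^k_{ij}/\Pi^l_{ij}$.*

## 3. Bipartite Graph Root Distributions and Stability under Selection

For each $k$, the law of $(u,B_kv)$ is a bipartite graph root distribution for the array $1\{S_{ij}=k\}$ (Lei, 2021; Lu and Chen, 2024). The data reveal only the distorted array $Q$. The following deterministic result says that every candidate that reproduces $Q$ also reproduces $P$. The candidate's positions need not have densities, and its matrices need not satisfy Conditions 1 and 2.

**Theorem 4.** *(Stability) Consider a sequence of pairs $\theta=(P,\Pi)$, $\theta'=(P',\Pi')$. Let $P$ have the true matrices $B_k$, and positions whose empirical laws converge weakly to $F_1$ and $F_2$. Let $P'$ be any rating model of the same size. Let $\Pi,\Pi'$ belong to one of the classes in Theorem 1(a). Suppose $\|Q'-Q\|\le\varepsilon$, where $0<\varepsilon\to0$. Then:*

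*(a) $\|P'-P\|\to0$;*

*(b) for $\mathcal R(q)$, the sequence $|P'_{IJ}-P_{IJ}|/\varepsilon$ is tight.*

The proof uses the complex hypersurface on which $p_k$ vanishes, although no data lie on it. We show that this hypersurface stays irreducible whatever further latent variables the candidate introduces. Selection below the threshold cannot create or cancel a zero along it, so $p'_k$ must vanish there too. This forces the candidate's positions to be a projective image of the true ones. The identity $\sum_kp_k=1$, which underlies the "flip" relation of Lu and Chen (2024), removes the remaining scale factors.

Separating $P^k$ from $\Pi^k$ is related to Hadamard decomposition (Ciaperoni et al., 2024). Here, however, the product is known only up to an arbitrary entrywise factor, and $\Pi^k$ is neither generic nor necessarily low rank. For smooth selection we use an auxiliary polynomial argument in the spirit of Bombieri and Pila (1989). Passing to limits of matrices to prove consistency also appears in Bhattacharya and Chatterjee (2022).

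## 4. Computation

Algorithm 1 is nonconvex. For $\mathcal R(q)$ it can be replaced by alternating a semidefinite program with an approximate projection. Let $\varepsilon=(m\delta)^{-1/2}$ and let $\|\cdot\|_*$ be the nuclear norm. Let $\gamma_2(Z)$ be the least value of $\max_i|f_i|\max_j|g_j|$ over Hilbert space factorizations $Z_{ij}=\langle f_i,g_j\rangle$.

> **Algorithm 2** Polynomial-time version for low-rank selection
>
> **Input:** The observed ratings; $d$, $q$, $\delta$; constants $C_1,C_2$.
>
> 1. Set $Q_{(0)}=0$ and $r_0=1$.
> 2. For $t=0,\dots,\lceil\log_2m\rceil$:
>    - Find $Z^1,\dots,Z^K\in[0,1]^{n\times m}$ with $\gamma_2(Z^k)\le C_1$, $\ \|Z^k-Q^k_{(t)}\|_*\le C_1r_t\sqrt{nm}$ and $\|A^k-R\circ Z^k\|_{op}\le C_1\sqrt{n\delta}$.
>    - Obtain $\theta_{t+1}$ from $Z$ by the projection in Section A.6.
>    - Set $Q_{(t+1)}=Q(\theta_{t+1})$ and $r_{t+1}=C_2\sqrt{r_t\varepsilon}$.
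>
> **Output:** The last $\theta_{t+1}$.

**Theorem 5.** *Let $q\le d$. For suitable $C_1,C_2$ depending only on $(K,d,q,\kappa,M)$, Algorithm 2 satisfies the conclusions of Theorems 1(a) and 2 for $\mathcal R(q)$. When these parameters are fixed, it runs in time polynomial in $n$.*

The projection enumerates a summary of constant size, an idea also used in weighted low-rank approximation (Razenshteyn et al., 2016). Its exponent is large, so Theorem 5 is a complexity result and not a practical recommendation.

## Appendix: Proofs

Constants $c,C$ may change from line to line.

### A.1 Estimation of $Q$

For $\Pi\in\mathcal R(q)$ we can write $\Pi^k_{ij}=(a_i^k)^Tb_j^k$ with $a_i^k,b_j^k\in[-1,1]^q$. To see this, expand every row in a basis of rows of maximal volume and use Cramer's rule.

We use the standard inequalities $\|Z\|_*\le\gamma_2(Z)\sqrt{nm}$ and $\|Z\circ V\|_\diamond\le\gamma_2(Z)\|V\|_\diamond$, where $\|\cdot\|_\diamond$ is the operator or nuclear norm.

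**Lemma 1.** *In the classes of Theorem 1(a), $\gamma_2(Q^k)\le C$. In $\mathcal R(q)$, any two parameters satisfy $\|Q'^k-Q^k\|_*\le C\|Q'^k-Q^k\|_F$.*

*Proof.* The entries of $W^+$ are bounded below. Choose a smooth $\chi$ that equals $1/z$ on their range. Column $j$ of $Q^k=W^k\chi(W^+)$ is a function of the user's position and types, which lie in a cube of fixed dimension. These functions are uniformly bounded in a Sobolev space of order greater than half that dimension. Point evaluations are uniformly bounded on this Hilbert space, so $\gamma_2(Q^k)\le C$. The same argument gives $\gamma_2(1/W^+)\le C$.

In $\mathcal R(q)$, the matrix $W^+\circ W'^+\circ(Q'^k-Q^k)$ has bounded rank. Its nuclear norm is therefore at most $C\|Q'^k-Q^k\|_F$. Multiply it entrywise by $1/W^+$ and $1/W'^+$. ∎

Theorem 5.2 of Lei and Rinaldo (2015) gives the following: a binary $n\times m$ matrix with independent entries of mean at most $\delta$, where $m\le n$ and $n\delta\ge\log n$, is within $C\sqrt{n\delta}$ of its mean in operator norm with probability at least $1-1/n$. We work on the event that this holds for every $A^k$, and hence, with a larger constant, for $R$. For any $Z$,

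$$A^k-R\circ Z^k=\mathbb ER\circ(Q^k-Z^k)+(A^k-\mathbb EA^k)-(R-\mathbb ER)\circ Z^k .$$

Thus $\|A^k-R\circ Q^k\|_{op}\le C\sqrt{n\delta}$. Conversely, if $\gamma_2(Z^k)\le C$ and $\|A^k-R\circ Z^k\|_{op}\le C\sqrt{n\delta}$, then

$$c\delta\|Z^k-Q^k\|_F^2\le\langle\mathbb ER\circ(Z^k-Q^k),Z^k-Q^k\rangle\le C\sqrt{n\delta}\,\|Z^k-Q^k\|_* . \tag{A.1}$$

Apply this to $Z=\hat Q=Q(\hat\theta)$ and use Lemma 1. With probability at least $1-K/n$,

$$\|\hat Q-Q\|^2\le C(m\delta)^{-1/2}\ \text{ in }\mathcal S(s),\qquad\|\hat Q-Q\|^2\le C(m\delta)^{-1}\ \text{ in }\mathcal R(q). \tag{A.2}$$

### A.2 The zero sets of the rating probabilities

Let $\mu,\nu$ be probability measures on Euclidean spaces whose points $\xi,\zeta$ include $x,y$, respectively, among their coordinates. Assume that the $x$-marginal and the $y$-marginal are absolutely continuous. Let $X,Y$ be irreducible components of the complex Zariski closures of $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$. "General" means outside a proper algebraic subset.

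Every nonempty Zariski open subset of $X$ has positive $\mu$-measure. Indeed, after the other components are removed, it is open in the Zariski closure. It therefore contains a support point, and all support points near that one. It follows that the support points in $X$ are Zariski dense in $X$, and that $x:X\to\mathbb C^d$ is dominant.

Replace $X$ by a dense open subset that is smooth, misses the other components, and on which $x$ is a submersion. Do the same for $Y$. A polynomial identity on the product of the supports holds on $X\times Y$. Conversely, one that holds on every such $X\times Y$ holds on the product of the supports.

A *kernel* is the restriction to $X\times Y$ of a polynomial in $(\xi,\zeta)$. Its rank is the least number of terms $f(\xi)g(\zeta)$ that sum to it. Put $H_k=\{p_k=0\}\subset X\times Y$.

**Lemma 2.** *(a) After shrinking $Y$, each $H_k$ is irreducible and its projection to $X$ is dominant.*

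*(b) A nonzero kernel that vanishes on $H_k$ has rank at least $d+1$.*

*Proof.* (a) By Condition 1, a general $\zeta$ gives a general hyperplane $\{p_k(\cdot,y)=0\}$. Bertini's theorem states that, for a morphism from an irreducible variety to projective space with image of dimension at least two, the preimage of a general hyperplane is irreducible (Lazarsfeld, 2004, Theorem 3.3.1). We may thus assume that all fibers of $H_k\to Y$ are irreducible of dimension $\dim X-1$.

Every component of $H_k$ has dimension $\dim X+\dim Y-1$. It therefore dominates $Y$ and contains the whole general fiber, so there is only one component. For general $x$, the hyperplane $\{p_k(x,\cdot)=0\}$ meets the dense open set $y(Y)$. This gives dominance over $X$.

(b) Let $w$ be the kernel. The image of $\{w\ne0\}$ under $(\xi,\zeta)\mapsto([u],[B_kv])$ contains a dense open subset of $\mathbb P^d\times\mathbb P^d$. For $G\in GL_{d+1}(\mathbb C)$, let $U_a$ be the columns of $G$ and $V_a$ the rows of $G^{-1}$. Each map $G\mapsto([U_a],[V_a])$ is dominant. For general $G$ we can therefore lift all $d+1$ pairs to points $(\xi_a,\zeta_a)$ at which $w\neq0$. For $a\ne b$ we have $(\xi_a,\zeta_b)\in H_k$. So the matrix $(w(\xi_a,\zeta_b))$ is diagonal and nonsingular. ∎

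Since $\sum_lp_l=1$, some $p_l$ with $l\ne k$ does not vanish identically on $H_k$. When $k$, $X$ and $Y$ are fixed below, $l$ denotes such an index.

The next lemma is the classical local form of the fundamental theorem of projective geometry, with its infinitesimal version.

**Lemma 3.** *Let $\phi$ be a holomorphic map from a ball in $\mathbb C^d$ to $\mathbb C^d$.*

*(a) If $D\phi$ is invertible and $D^2\phi[h,h]$ is always parallel to $D\phi[h]$, then $\phi$ is an affine map divided by an affine function.*

*(b) If $D^2\phi[h,h]$ is always parallel to $h$, then $\phi(x)-(\alpha^Tx)x$ is affine for some constant vector $\alpha$.*

*Proof.* A quadratic map that is everywhere parallel to $h$ equals $2(\alpha^Th)h$. Hence $\partial_a\partial_b\phi=\alpha_a\psi_b+\alpha_b\psi_a$ with $\alpha$ holomorphic. Here $\psi_a=\partial_a\phi$ in case (a), and $\psi_a$ is the $a$-th unit vector in case (b).

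Put $\tau_{ca}=\partial_c\alpha_a-\alpha_c\alpha_a$ in case (a) and $\tau_{ca}=\partial_c\alpha_a$ in case (b). Equality of mixed third derivatives makes $\tau_{ca}\psi_b+\tau_{cb}\psi_a$ symmetric in $a,b,c$. Taking $b=a\ne c$ gives $2\tau_{ca}\psi_a=\tau_{ac}\psi_a+\tau_{aa}\psi_c$. So $\tau_{aa}=0$ and $\tau_{ac}=2\tau_{ca}=4\tau_{ac}$, that is, $\tau=0$.

In case (b), $\alpha$ is constant and the claim follows. In case (a), $\alpha=-\nabla\log\ell$ for some function $\ell$, and all second derivatives of $\ell$ and of $\ell\phi$ vanish. ∎

**Lemma 4.** *(a) Let $x',y'$ be further coordinates of $\xi,\zeta$. Let the kernels $p_k'=u'^TB_k'v'$ be positive on the supports and sum to one. If each $p'_k$ vanishes on $H_k$, then $p_k'=p_k$ on $X\times Y$ for all $k$.*

*(b) Let $\dot x,\dot y$ be further coordinates, and put $\dot u=(0,\dot x^T)^T$ and $\dot v=(0,\dot y^T)^T$. For matrices with $\sum_k\dot B_k=0$, let*

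$$\Delta_k=\dot u^TB_kv+u^T\dot B_kv+u^TB_k\dot v . \tag{A.3}$$

*If each $\Delta_k$ vanishes on $H_k$, then all $\Delta_k$ vanish on $X\times Y$.*

*Proof.* We use two observations. First, among the hyperplanes $\{p_1(\cdot,y)=0\}$ with $\zeta\in Y$, any $d$ general ones cut out a general point, and any $d-1$ general ones cut out a general line. Second, a polynomial that is affine in $x$, affine in $y$ and vanishes on $H_k$ is a constant multiple of $p_k$. This holds because $p_k$ is an irreducible polynomial and $H_k$ maps onto an open part of its zero set.

(a) By Lemma 2(b), $p_1'$ has rank $d+1$. So the values of $u'$ span $\mathbb C^{d+1}$, and so do those of $B_1'v'$.

Over a general point $x$, the vector $u'$ is annihilated by $d$ independent vectors $B'_1v'$. Its first coordinate is one, so it is determined by $x$. Hence $x'=\phi(x)$ for a rational map $\phi$. Using $d-1$ items in the same way shows that $\phi$ maps general lines into lines.

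The closure of the image of $\phi$ thus contains the line through two of its general points, and so is an affine subspace. It is all of $\mathbb C^d$ because the $u'$ span. Hence $D\phi$ is invertible on some ball, and Lemma 3(a) gives $u'=Gu/\ell(x)$ with $G$ constant and $\ell$ affine. Symmetrically, $v'=G'v/\ell'(y)$.

The second observation gives $\ell\ell'p'_k=c_kp_k$, and summing gives $\sum_kc_kp_k=\ell\ell'$. The $c_k$ are nonzero, and evaluation on the supports shows that their ratios are real. By Condition 2 they are equal, so $p'_k=p_k$.

(b) Fix $\zeta$. On $\{p_1(x,y)=0\}$, the quantity $\dot x^T\nabla_xp_1$ is an affine function of $x$. Using $d$ general items gives $\dot x=\phi(x)$ with $\phi$ rational. Using $d-1$ general items shows that, along a general line with direction $h$, the vector $D^2\phi[h,h]$ is annihilated by $d-1$ independent normals to $h$.

By Lemma 3(b), $\dot u-(\alpha^Tx)u$ is affine in $x$. Likewise $\dot v-(\alpha'^Ty)v$ is affine in $y$. The second observation gives

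$$\Delta_k=(\alpha^Tx+\alpha'^Ty+c_k)p_k .$$

Since $\sum_k\Delta_k=0$, we have $\sum_kc_kp_k=-\alpha^Tx-\alpha'^Ty$. Condition 2, applied to real and imaginary parts, shows that the $c_k$ are equal. The factor in parentheses is then zero. ∎

### A.3 Proof of Theorem 4(a)

Attach to each user its positions and types under both $\theta$ and $\theta'$. Attach to each item its two positions and its factors $b_j^k$ or functions $g_j^{kr}$. These descriptors lie in compact metric spaces, by the Arzelà–Ascoli theorem in the case of functions.

Along a further subsequence of any subsequence, the $B'_k$ converge and the two empirical laws converge weakly to some $\mu,\nu$. All lower bounds persist on the product of the supports. Since $\|Q'-Q\|\to0$, continuity gives $Q'=Q$ there. Writing $\Pi_k,\Pi_k'$ for the selection factors as functions of the descriptors, we obtain

$$\rho:=\frac{p_k'p_l}{p_kp_l'}=\frac{\Pi_k\Pi_l'}{\Pi'_k\Pi_l}. \tag{A.4}$$

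It suffices to show that $p_k'$ vanishes on $H_k$ for all $k,X,Y$. Lemma 4(a) then gives $\|P'-P\|^2\to\iint|p'-p|^2\,d\mu\,d\nu=0$.

**Low-rank selection.** By (A.4), the kernel $p'_kp_l\Pi_k'\Pi_l$ vanishes on $H_k$. The kernels $\Pi_k'$ and $\Pi_l$ are nonzero and have rank at most $d$. By Lemma 2(b), neither vanishes on $H_k$. Nor does $p_l$. Since $H_k$ is irreducible, $p'_k$ vanishes on it.

**Smooth selection.** The classes are nested, so take $\beta=N\Lambda+1$ as in Remark 1. A user descriptor is $\omega=(\xi,a)\in\mathbb R^N$, where $\xi=(x,x')$ and $a$ lists the types. Apply Section A.2 to the marginal laws of $\xi$ and $\zeta=(y,y')$. For each $\zeta$ in the marginal support, fix a point of $\operatorname{supp}\nu$ above it.

Suppose that $p_k'$ does not vanish on $H_k$. Then $\rho$ has a pole along $H_k$. The differential of $p_k$ is nonzero on $H_k$, so on $X\times Y$

$$\rho=p_k^{-z}w_1/w_2 .$$

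Here $z\ge1$, and $w_1,w_2$ are polynomials that do not vanish identically on $H_k$.

*Step 1: a base point.* Choose $\omega_0=(\xi_0,a_0)\in\operatorname{supp}\mu$, with $\xi_0\in X$, such that:

1. some $\zeta_0\in Y$ has $(\xi_0,\zeta_0)\in H_k$ and $(w_1w_2)(\xi_0,\zeta_0)\ne0$;
2. $\mu\{|\omega-\omega_0|\le t\}\ge ct^N$ for all small $t$.

By Lemma 2(a), the first property holds on a dense open subset of $X$, which has positive measure. The second holds $\mu$-almost everywhere, because the derivative of Lebesgue measure with respect to $\mu$ is finite $\mu$-almost everywhere (Mattila, 1995, Theorem 2.12).

Let $\mathcal Z$ be the set of support points $\zeta\in Y$ with $(w_1w_2)(\xi_0,\zeta)\neq0$. It is Zariski dense in $Y$. For $\zeta\in\mathcal Z$ and $\xi$ near $\xi_0$ in the ambient space $\mathbb C^{2d}$, define, with the principal logarithm,

$$h_\zeta(\xi)=\log\frac{(p_k^{-z}w_1/w_2)(\xi,\zeta)}{(p_k^{-z}w_1/w_2)(\xi_0,\zeta)} .$$

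*Step 2: combinations of items reproduce polynomials in $x$.* We claim that every polynomial $\varphi(x)$ of degree less than $\beta$ with $\varphi(x_0)=0$ satisfies

$$\sum_\zeta c_\zeta h_\zeta(\xi)=\varphi(x)+O(|\xi-\xi_0|^\beta) \tag{A.5}$$

for some finite complex combination over $\mathcal Z$.

Otherwise, duality in the space of Taylor polynomials gives a differential operator $\mathcal D$ at $\xi_0$ that annihilates every $h_\zeta$ but not $\varphi$. It has order less than $\beta$ and no constant term. Its part involving only $x$-derivatives is nonzero. Let that part have order $e\ge1$ and leading homogeneous symbol $\sigma\ne0$.

Since $p_k$ is affine in $x$, the function $\mathcal D\log p_k$ is a nonzero multiple of $\sigma(\nabla_xp_k)/p_k^e$, plus terms with lower powers of $p_k$ in the denominator. Also, $(w_1w_2)^\beta\mathcal D\log(w_1/w_2)$ is a polynomial in $\zeta$. Multiplying $\mathcal Dh_\zeta=0$ by $p_k^e(w_1w_2)^\beta$ therefore gives, at $\xi=\xi_0$,

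$$\sigma(\nabla_xp_k)(w_1w_2)^\beta=p_k\cdot(\text{a polynomial in }\zeta).$$

This holds on $\mathcal Z$, hence on $Y$. Evaluate it near $\zeta_0$. Since $y$ is a submersion, $\sigma(\nabla_xp_k)$ vanishes on an open part of the affine hyperplane $\{y:p_k(x_0,y)=0\}$.

The gradient $\nabla_xp_k$ consists of the last $d$ coordinates of $B_kv$. This linear map is an isomorphism from $\{v\in\mathbb C^{d+1}:(1,x_0^T)B_kv=0\}$ onto $\mathbb C^d$. By homogeneity, $\sigma$ vanishes on an open subset of $\mathbb C^d$. This contradiction proves (A.5).

*Step 3: an auxiliary polynomial.* Consider the polynomials $\varphi$ of degree at most $\Lambda$ with $\varphi(x_0)=0$. They form a space of dimension $\binom{\Lambda+d}{d}-1$. Choose the coefficients in (A.5) to depend linearly on $\varphi$.

By (A.4), for $\omega\in\operatorname{supp}\mu$ near $\omega_0$, the left side of (A.5) equals $\sum_{r=1}^{4L}f_{\varphi,r}(a^r)$. Each $a^r$ is one $s$-dimensional type. Each $f_{\varphi,r}$ is a finite combination of functions $\log g(a^r)-\log g(a_0^r)$. So it vanishes at $a_0^r$ and has Lipschitz derivatives of order $\beta-1$ nearby.

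Requiring all their Taylor coefficients of order less than $\beta$ to vanish imposes at most $4L\{\binom{N\Lambda+s}{s}-1\}$ linear conditions on $\varphi$. By (2.1), some $\varphi\ne0$ meets them. For this $\varphi$,

$$|\varphi(x)|\le C|\omega-\omega_0|^\beta\qquad\text{for }\omega\in\operatorname{supp}\mu\text{ near }\omega_0 .$$

For a nonzero real polynomial of degree at most $\Lambda$, the subset of the cube where its absolute value is at most $t$ has volume $O(t^{1/\Lambda})$ as $t\to0$ (Carbery and Wright, 2001). Apply this to the real or imaginary part of $\varphi$. Since $F_1$ has a bounded density,

$$ct^N\le\mu\{|\omega-\omega_0|\le t\}\le F_1\{|\varphi|\le Ct^\beta\}\le Ct^{\beta/\Lambda}.$$

As $\beta/\Lambda>N$, this fails for small $t$. Hence $p_k'$ vanishes on $H_k$. ∎

### A.4 Proof of Theorem 4(b)

Write $D^k=P'^k-P^k$.

**Lemma 5.** *Let $\mathcal I,\mathcal J$ contain fractions of the users and items that are bounded away from zero. Let the scales $\lambda_i$ satisfy $\min_{i\in\mathcal I}\lambda_i/\varepsilon\to\infty$. For $(I,J)$ uniform on $\mathcal I\times\mathcal J$, suppose that $(x_I,\dot x_I)$ and $(y_J,\dot y_J)$ converge in law and that*

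$$D^k_{IJ}/\lambda_I=\Delta_k(x_I,\dot x_I,y_J,\dot y_J)+o_p(1)\quad\text{for all }k,$$

*with $\Delta_k$ as in (A.3). Then every $\Delta_k$ is zero almost surely under the limit law.*

*Proof.* Append the bounded selection factors as coordinates, and pass to limits $\mu,\nu$ along a subsequence. Their position marginals are bounded by multiples of $F_1,F_2$, so Section A.2 applies. Entrywise,

$$\frac{D^kP^l\Pi'^k\Pi^l}{P^k}=\big(P'^l\Pi^k\Pi'^l-P^l\Pi'^k\Pi^l\big)+\frac{W'^kW^l-W^kW'^l}{P^k}.$$

Divide row $i$ by $\lambda_i$. The first matrix on the right still has rank at most $N_1=2(d+1)q^2$. The second is bounded entrywise by $C|Q'_{ij}-Q_{ij}|/\lambda_i$, so it is $o_p(1)$ at a random entry.

Sample $N_1+1$ rows and $N_1+1$ columns independently and take the limit of the determinant. By continuity, $h=\Delta_kp_l\Pi'_k\Pi_l/p_k$ has rank at most $N_1$ on the product of the supports. A maximal nonsingular submatrix then gives

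$$h(\xi,\zeta)=\sum_{a,b}c_{ab}\,h(\xi,\zeta_b)\,h(\xi_a,\zeta).$$

Let $w=\prod_bp_k(x,y_b)\prod_ap_k(x_a,y)$, a nonzero kernel of rank one. Clearing denominators shows that $w\Delta_kp_l\Pi'_k\Pi_l$ equals $p_k$ times a polynomial, and so vanishes on $H_k$. By Lemma 2, $\Delta_k$ vanishes on $H_k$. Now apply Lemma 4(b). ∎

It suffices to prove tightness along a further subsequence of any subsequence, so we pass to subsequences freely. Let $G,G'$ be invertible matrices with first row $e_0^T$. The *change of coordinates*

$$(u',v',B_k')\mapsto(G^{-1}u',\,G'^{-1}v',\,G^TB'_kG')$$

preserves $P'$ and $\sum_kB'_k$.

*Step 1: alignment.* In the limit of Section A.3, $u'^TB'_kv'=u^TB_kv$ on the supports. Evaluate this at $d+1$ items with independent vectors $v$. Since the vectors $u$ span, we get $u'=Gu$ with $G$ invertible and first row $e_0^T$. Similarly $v'=G'v$, and then $G^TB'_kG'=B_k$.

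After this change of coordinates the positions remain bounded and $B'_k\to B_k$. Moreover, $x'_I-x_I$ and $y_J'-y_J$ tend to zero in probability. Next minimize

$$\lambda=\max\Big\{\max_k\|B'_k-B_k\|_F,\ \operatorname{med}_i|x_i'-x_i|,\ \operatorname{med}_j|y_j'-y_j|\Big\}$$

over changes of coordinates in a fixed compact neighborhood of the identity. The minimum tends to zero. The minimizers tend to the identity, because the fixed points of any other affine map form a null set for $F_1$ and $F_2$. Use the minimizing coordinates from now on, and put $\bar\lambda=\max(\lambda,\varepsilon)$.

*Step 2: $|x_I'-x_I|/\bar\lambda$ and $|y'_J-y_J|/\bar\lambda$ are tight.* Suppose the first is not. Then a set $\mathcal I$, containing a fraction of the users bounded away from zero, has $\min_{i\in\mathcal I}\lambda_i/\bar\lambda\to\infty$, where $\lambda_i=|x_i'-x_i|$. The set $\mathcal J=\{j:|y'_j-y_j|\le\bar\lambda\}$ contains at least half of the items. With $\dot x_i=(x_i'-x_i)/\lambda_i$,

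$$D^k_{ij}/\lambda_i=\dot u_i^TB_kv_j+O(\bar\lambda/\lambda_i)\qquad\text{on }\mathcal I\times\mathcal J .$$

Lemma 5, with $\dot y=0$ and $\dot B_k=0$, gives $\dot u^TB_kv=0$ in the limit. The vectors $v$ span and $B_k$ is invertible, so $\dot x=0$. This contradicts $|\dot x|=1$. The argument for items is the same with rows and columns exchanged.

*Step 3: $\lambda=O(\varepsilon)$.* Suppose that $\lambda/\varepsilon\to\infty$. Put $\dot x_i=(x'_i-x_i)/\lambda$ and $\dot y_j=(y_j'-y_j)/\lambda$. By Step 2 we may assume that $(x_I,\dot x_I)$ and $(y_J,\dot y_J)$ converge in law, and that $(B'_k-B_k)/\lambda\to\dot B_k$. Lemma 5, applied to all users and items, gives $\Delta_k=0$.

Evaluating at $d+1$ independent items, and then at $d+1$ independent users, yields in the limit

$$\dot u=Eu,\qquad\dot v=E'v,\qquad\dot B_k=-E^TB_k-B_kE' .$$

Here $E,E'$ are constant matrices with zero first row. Change coordinates by $G=\mathrm{Id}+\lambda E$ and $G'=\mathrm{Id}+\lambda E'$. Then

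$$G^{-1}u_I'-u_I=\lambda G^{-1}(\dot u_I-Eu_I)=o_p(\lambda).$$

The same holds for items, and $G^TB_k'G'-B_k=o(\lambda)$. The combined change of coordinates eventually lies in the neighborhood of Step 1, and it makes the criterion $o(\lambda)$. This contradicts minimality.

Finally, $|D_{ij}|\le C(\lambda+|x_i'-x_i|+|y'_j-y_j|)$. Steps 2 and 3 complete the proof. ∎

### A.5 Proofs of Theorems 1–3 and Corollary 1

**Upper bounds.** Theorem 4 has the following uniform form. For each $\eta>0$ there are $\tau>0$ and $C<\infty$ with the following property. Suppose the empirical position laws are within Prokhorov distance $\tau$ of $F_1,F_2$, and $\|Q'-Q\|\le\varepsilon$ with $0<\varepsilon\le\tau$. Then $\|P'-P\|\le\eta$. In $\mathcal R(q)$, also $|P'_{ij}-P_{ij}|\le C\varepsilon$ outside a fraction $\eta$ of the entries. Indeed, counterexamples with $\tau\to0$ and $C\to\infty$ would contradict Theorem 4.

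The empirical laws converge in probability and do not depend on the mechanism. So (A.2) proves Theorems 1(a) and 2.

For Corollary 1, the predictions are linear in $\hat P$. Also $\Pi^k/\Pi^l=Q^kP^l/(Q^lP^k)$ entrywise, with all terms bounded above and below. Apply (A.2) and Markov's inequality to the errors of $\hat Q$.

**Theorem 1(b).** Draw independent $\tilde x_i\sim F_1$. Set $O\equiv\delta$ and $\Pi^k_{ij}=\tilde P^k_{ij}:=p_k(\tilde x_i,y_j)$. This array lies in $\mathcal R(d+1)$, and in $\mathcal S(d)$ for every $\beta$. Rating $k$ is recorded with probability $\delta P^k_{ij}\tilde P^k_{ij}$, which is symmetric in $P$ and $\tilde P$. Hence every estimator has

$$\mathbb E\|\hat P-P\|^2=\tfrac12\mathbb E\big(\|\hat P-P\|^2+\|\hat P-\tilde P\|^2\big)\ge\tfrac14\mathbb E\|P-\tilde P\|^2 .$$

The right side is a positive constant.

**Theorem 3(a).** Let $\varepsilon=(m\delta)^{-1/2}$ and fix $(i,j)$. Compare the model with the one in which the first coordinate of $x_i$ is increased by $c_1\varepsilon$. Given the positions, the Kullback–Leibler divergence between the data laws is at most $Cm\delta c_1^2\varepsilon^2$. For small $c_1$ their total variation distance is at most $1/4$.

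The two values of $P^1_{ij}$ differ by $c_1\varepsilon$ times a nonzero affine function of $y_j$. For small $c$, they are at least $2c\varepsilon$ apart with probability at least $0.9$. So the probabilities of an error of at least $c\varepsilon$ in the two models sum to at least $0.65$. These probabilities differ by at most the total variation distance between $F_1$ and its translate, which tends to zero. Each is eventually at least $1/4$, uniformly in $(i,j)$ and in the estimator.

**Theorem 3(b).** Cut the cube along its last coordinate into slabs of equal width $t\in[c_1\varepsilon/2,c_1\varepsilon]$. Some slab has $F_1$-mass at least $t/2$. Given this slab, the first coordinate has a density bounded independently of $t$.

Draw every $\tilde x_i$ independently from $F_1$ conditioned on the slab. Let $x^\flat$ be the projection of $x$ onto the slab's lower face. Set $O\equiv\delta$ and $\Pi^k_{ij}=p_k(\tilde x_i^\flat,y_j)$. For small $t$, this array lies in $\mathcal R(d)$.

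For a user with $x_i$ in the slab, condition on the unordered pair $\{x_i,\tilde x_i\}$ and on all other latent variables. The two orderings are equally likely. They change only row $i$, and each outcome probability in that row changes by $O(\delta t)$. Each recorded outcome has probability at least $c\delta$, and the missing outcome has probability at least $\kappa$. The divergence is therefore at most $Cm\delta t^2$, which is small for small $c_1$. The two-point bound gives

$$\mathbb E\|\hat P-P\|^2\ge ct\,\mathbb E\big[\{p_1(x_i,y_j)-p_1(\tilde x_i,y_j)\}^2\mid x_i\text{ in the slab}\big].$$

Since $B_1$ and $\mathbb E(vv^T)$ are invertible, the last expectation is at least a constant times the conditional mean of $|x_i-\tilde x_i|^2$. The density bound keeps this away from zero. ∎

### A.6 Proof of Theorem 5

Write $\xi_i=(x_i,a_i^1,\dots,a_i^K)$ and $\zeta_j=(y_j,b_j^1,\dots,b_j^K)$, both in $[-1,1]^{d+Kq}$. Given the matrices $B_k$, write $Q_{ij}=Q(\xi_i,\zeta_j)$. Round the true $\xi_i$, $\zeta_j$ and $B_1,\dots,B_{K-1}$ to a grid of mesh $\varepsilon$, and define $B_K$ by the sum constraint. The resulting parameter $\theta^\circ$ has $\|Q^\circ-Q\|\le C\varepsilon$.

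Fix a partition of the cube into cells of small constant diameter. Call two unions of cells $\mathcal U,\mathcal V$ *admissible* for given matrices $B_k$ if $p_k\ge\kappa/2$ and $\Pi_k\in[\kappa/2,2]$ at all grid points of $\mathcal U\times\mathcal V$. For small $\varepsilon$, the cells occupied by $\theta^\circ$ are admissible.

**The projection.** Given $Z$, enumerate all choices of:

- grid matrices $B_k$, with absolute entries summing to at most $M+1$, and an admissible pair $\mathcal U,\mathcal V$;
- a list $\mathcal J$ of $N_0$ items, with a grid point $\zeta_j\in\mathcal V$ for each;
- weights $w_j\in[0,2]$, $j\in\mathcal J$, that are multiples of $\varepsilon^2$.

The constant $N_0$ is specified below. For each choice, let $\hat\xi_i$ minimize $\sum_{j\in\mathcal J}w_j|Q(\xi,\zeta_j)-Z_{ij}|^2$ over the grid in $\mathcal U$. Then, for every item, let $\hat\zeta_j$ minimize $\sum_i|Q(\hat\xi_i,\zeta)-Z_{ij}|^2$ over the grid in $\mathcal V$. Return the candidate $\theta'$ whose array $Q'$ is closest to $Z$.

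This takes time $O(nm^{N_0+1}\varepsilon^{-C})$, and $1/\varepsilon\le\sqrt m$. Halving $\Pi'$ leaves $Q'$ unchanged and places $\theta'$ in the model with constants $(\kappa/4,M+1)$. So Lemma 1 and Theorem 4 apply to it. We claim that

$$\|Q'-Q\|\le C(\|Z-Q\|+\varepsilon). \tag{A.6}$$

Use the matrices and cells of $\theta^\circ$. For grid points $\xi,\xi'\in\mathcal U$ and $\zeta\in\mathcal V$, the quantity $|Q(\xi',\zeta)-Q(\xi,\zeta)|^2$ is within constant factors of

$$\sum_k\{W^k(\xi',\zeta)W^+(\xi,\zeta)-W^k(\xi,\zeta)W^+(\xi',\zeta)\}^2 .$$

This is a polynomial of degree at most eight in $\zeta$. By Carathéodory's theorem, a convex combination of a constant number $N_0$ of items reproduces the averages over $j$ of all monomials of degree at most eight in $\zeta_j^\circ$, together with the average of $n^{-1}\sum_i|Z_{ij}-Q^\circ_{ij}|^2$.

Consider the enumerated choice with these items, their points $\zeta_j^\circ$, and their weights rounded up. By the definition of $\hat\xi_i$,

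$$\frac1m\sum_j|Q(\hat\xi_i,\zeta_j^\circ)-Q^\circ_{ij}|^2\le C\sum_{j\in\mathcal J}w_j|Q(\hat\xi_i,\zeta^\circ_j)-Q^\circ_{ij}|^2\le4C\sum_{j\in\mathcal J}w_j|Z_{ij}-Q^\circ_{ij}|^2 .$$

The average of the right side over $i$ is at most $C(\|Z-Q^\circ\|^2+\varepsilon^2)$. Refitting the items and selecting the best candidate can only decrease the distance to $Z$. This proves (A.6).

**The iteration.** Work on the event of Section A.1 and take $C_1$ large. By Lemma 1, the true $Q$ is feasible at round zero, and at any later round with $\|Q_{(t)}-Q\|\le r_t$. The constraints are semidefinite representable. They can be met within a factor of two in polynomial time, which suffices.

Any solution has $\|Z^k-Q^k\|_*\le Cr_t\sqrt{nm}$, so (A.1) gives $\|Z-Q\|^2\le Cr_t\varepsilon$. Since $r_t\ge\varepsilon$, (A.6) gives $\|Q_{(t+1)}-Q\|\le r_{t+1}$ for large $C_2$. Finally,

$$r_t=(C_2^2\varepsilon)^{1-2^{-t}}\le2C_2^2\varepsilon\qquad\text{for }t\ge\log_2m .$$

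The output therefore satisfies (A.2), and the argument of Section A.5 applies. ∎
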